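# A WIDTH-INDEPENDENT GAP DESCENT ALGORITHM FOR MONOTONE CONGESTION COSTS OF BOUNDED ELASTICITY, WITH APPLICATION TO ASYMMETRIC TRAFFIC ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider traffic equilibria with $N$ routes and a cost mapping that is positive, nondecreasing, of elasticity at most $d$, and monotone on the positive orthant. No potential is assumed. We show that a flow of relative gap $\varepsilon$ can be found with a number of cost evaluations polynomial in $d$, $1/\varepsilon$, $\log N$ and $\log\rho$, where $\rho$ bounds the ratio of the initial to the least total cost. The number of commodities, the demands and the slopes of the costs enter only through these two logarithms. Each evaluation is followed by $O(N)$ arithmetic operations or, when the routes are implicit, by a logit loading and at most one shortest route computation per commodity.

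## RÉSUMÉ

Pour des coûts positifs, croissants, d'élasticité au plus $d$ et monotones sur l'orthant positif, nous obtenons un écart relatif $\varepsilon$ en un nombre d'évaluations polynomial en $d$, $1/\varepsilon$, $\log N$ et $\log\rho$. Ici $N$ est le nombre de chemins et $\rho$ majore le rapport du coût total initial au coût total minimal. L'existence d'un potentiel n'est pas requise.

Key words: variational inequalities, gap function, width-independent algorithms, network equilibrium

## INTRODUCTION

When the cost of an arc depends on the flows of other arcs, traffic equilibria in general no longer minimize a potential. They solve a variational inequality (VI): see Smith [26], Dafermos [9], Bertsekas and Gafni [4]. Marcotte [21] showed that, for monotone costs, the gap function can replace the missing potential, because a short step toward a suitable mixture of shortest routes reduces it. His stepsize depends on bounds for the derivatives of the costs, and the number of trials needed to find the mixture is bounded only by the number of extreme points.

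Later first-order methods have better rates, but their bounds also depend on the scale of the data. This holds for the prox-method of Nemirovski [22] and for the known rates of Frank-Wolfe schemes (Chen and Mazumdar [7], Hough [18], Harks [16]). A single arc of small capacity can make the Lipschitz constant, or "width", arbitrarily large relative to the total cost. The methods of [2] and [8] can avoid this, provided a regularizer fitted to the cost mapping is supplied. Cutting plane methods depend on the data logarithmically, but their iteration bounds are polynomial in the dimension [23].

In convex optimization with nonnegative data, both dependences can often be made logarithmic. Such *width-independent* algorithms were found for packing and covering programs by Luby and Nisan [20] and Young [27], and recently accelerated by Diakonikolas and Kornowski [11]. They extend to multicommodity flows [3] and to fair allocation [10]. Closest to our subject, Fischer, Räcke and Vöcking [15] and Fischer, Olbrich and Vöcking [14] bound the time needed to approach a Wardrop equilibrium in terms of the elasticity of the costs, where other analyses use their slope [5]. Their costs are separable, and their proofs follow the decrease of the potential.

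We show that the potential can be dispensed with. For positive, nondecreasing costs of bounded elasticity that are monotone on the orthant, polylogarithmically many evaluations suffice to reach any fixed relative gap (theorem 1.1). The interactions may be dense and asymmetric, and no strong monotonicity, diagonal dominance or differentiability is needed. To our knowledge this is the first bound of this kind for traffic equilibria without a potential.

The main difficulty is that each commodity has its own cost scale, which the other commodities keep changing. A learning rule pays for the sum, over commodities, of the largest cost each one ever meets. This sum may far exceed the total cost at any one time. We prove that it remains comparable to the total cost while the flows are confined to one of Marcotte's short steps (proposition 4.1).

We proceed in the following order:

1. The problem and the main theorem.
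2. A descent property of the gap, in averaged form.
3. The algorithm.
4. Its analysis.
5. Its implementation on networks and other polyhedra.

## 1. FORMULATION OF THE PROBLEM

There are $K$ commodities. Commodity $k$ has a finite nonempty set $R_k$ of routes, and $N$ is the total number of routes. A vector $x\in\mathbb R^N$ has coordinates $x_P$ and blocks $x_k=(x_P)_{P\in R_k}$. We write $\|\cdot\|$ for the $\ell_1$ norm, $x\cdot y$ for the scalar product, and $x_+,x_-$ for the positive and negative parts. Inequalities between vectors are coordinatewise.

Flows are measured as fractions of the demands, so the feasible set is
$$\Phi=\{x\ge0:\ \|x_k\|=1\text{ for all }k\}.$$
The cost mapping $F$ sends positive vectors to positive vectors. The number $F_P(x)$ is the cost of route $P$ multiplied by the demand of its commodity.

**Definition 1.1.** The *total cost* and the *gap* are
$$C(x)=x\cdot F(x),\qquad g(x)=\max_{u\in\Phi}\,(x-u)\cdot F(x).\tag{1.1}$$
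For positive $x\in\Phi$, the *relative gap* is $g(x)/C(x)$.

The relative gap is the usual stopping criterion of traffic assignment. It vanishes exactly when $x$ solves the VI.

**Definition 1.2.** Let $d\ge1$ be an integer. We call $F$ a *monotone congestion cost of elasticity at most $d$* if, for all positive $x,y$,
$$(x-y)\cdot(F(x)-F(y))\ge0,\tag{1.2}$$
$$y\le\alpha x\ \text{ and }\ \alpha\ge1\quad\Longrightarrow\quad F(y)\le\alpha^dF(x).\tag{1.3}$$

Both conditions are assumed from now on. With $\alpha=1$, (1.3) says that $F$ is nondecreasing. It holds for all polynomials of degree at most $d$ with nonnegative coefficients, whatever their size. It also allows infinite slopes, as in $\sqrt{x_P}$. Note that (1.2) is required on the orthant, and not only on $\Phi$.

**Example 1.1.** The mapping $F(x)=(x_1^2+4x_1x_2,\ x_2^2+4x_1x_2)$ of [21, example 2.1] satisfies definition 1.2 with $d=2$. It has no potential, and its total cost is not even quasiconvex.

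Let $z^{(0)}$ be the flow that splits each demand evenly among its routes. We assume that we know $d$ and a finite number $\rho$ such that
$$C(z^{(0)})\le\rho\,C(x)\qquad\text{for all positive }x\in\Phi .\tag{1.4}$$

**Theorem 1.1.** Assume (1.2), (1.3) and (1.4). Let $0<\varepsilon\le1/100$ and
$$\Lambda=\lceil12\ln(N\rho d/\varepsilon)\rceil .$$
The deterministic algorithm 2 below returns a positive $x\in\Phi$ with
$$g(x)\le13\,\varepsilon\,C(x)$$
after $O(d^{14}\Lambda^{12}\varepsilon^{-3})$ evaluations of $F$. It performs $O(N)$ further operations per evaluation, in parallel depth $O(1+\log N)$. The implied constants are absolute.

Operations, including exponentials, are counted in exact real arithmetic. Some evaluations take place at flows that exceed the demands by a factor of at most $1+\varepsilon/d$.

## 2. PROPERTIES OF THE GAP FUNCTION

It is convenient to define the gap of a list of flows.

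**Definition 2.1.** A *sample* is a list $\xi=(x^1,\dots,x^T)$ of positive points of $\Phi$. Its *mean flow* and *mean cost* are $z=\frac1T\sum_tx^t$ and $\bar F=\frac1T\sum_tF(x^t)$. Its *spread* and its *gap* are
$$\sigma(\xi)=\frac1T\sum_tF(x^t)\cdot(x^t-z),\qquad G(\xi)=\max_{u\in\Phi}\frac1T\sum_tF(x^t)\cdot(x^t-u).$$

Thus
$$G(\xi)=\sigma(\xi)+\max_{u\in\Phi}\bar F\cdot(z-u).\tag{2.1}$$
For a single point, $\sigma=0$ and $G=g$. The quantity $G$ is the residual of an accuracy certificate in the sense of [23]. The next lemma is the standard fact that $\bar F$ belongs to an enlargement [6] of $F$ at $z$.

**Lemma 2.1.** For every positive $x$,
$$(F(x)-\bar F)\cdot(x-z)\ge-\sigma(\xi).$$
In particular $\sigma(\xi)\ge0$.

*Proof.* Average the inequalities $(F(x)-F(x^t))\cdot(x-x^t)\ge0$. For the last assertion take $x=z$. □

The following lemma is a finite-step, inexact form of the descent property in [21, lemma 2.4 and proposition 2.1]. Its continuous-time counterpart appears in [17]. Subproblems on a contracted copy of the feasible set are used for convex minimization in [13].

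**Lemma 2.2.** Let $\xi$ have mean flow $z$, and let $0<\gamma<1$. Let $\xi'$ consist of points $x^t=(1-\gamma)z+\gamma y^t$, $t=1,\dots,T$, with $y^t\in\Phi$. Suppose that
$$\frac1T\sum_tF(x^t)\cdot(y^t-u)\le R\qquad\text{for all }u\in\Phi .\tag{2.2}$$
Then
$$\sigma(\xi')\le\gamma R,\qquad G(\xi')\le(1-\gamma)G(\xi)+\frac{\sigma(\xi)}\gamma+R .$$

*Proof.* The first inequality is (2.2) with $u$ the mean of the $y^t$. By lemma 2.1 at $x^t$ and by (2.1),
$$F(x^t)\cdot(z-y^t)\le\bar F\cdot(z-y^t)+\sigma(\xi)/\gamma\le G(\xi)+\sigma(\xi)/\gamma ,$$
where $\bar F$ is the mean cost of $\xi$. Now write $x^t-u=(1-\gamma)(z-y^t)+(y^t-u)$, multiply by $F(x^t)$ and average. □

We also need to bound the effect of a change of flow on the cost borne by a part $p$ of the traffic.

**Lemma 2.3.** Let $x,x'$ be positive, $\Delta=x'-x$, $0\le p\le2x$ and $0<\tau\le1/(2d)$. Then
$$p\cdot(F(x')-F(x))\le4d\tau\,p\cdot F(x)+\frac1\tau\,\Delta\cdot(F(x')-F(x))+4d\,\Delta_-\cdot F(x).$$

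*Proof.* Put $\hat F=F(x+\tau p)$. Since $x\le x+\tau p\le(1+2\tau)x$, condition (1.3) gives
$$0\le\hat F-F(x)\le4d\tau F(x).$$
Monotonicity between $x'$ and $x+\tau p$ gives
$$\tau\,p\cdot(F(x')-\hat F)\le\Delta\cdot(F(x')-\hat F)\le\Delta\cdot(F(x')-F(x))+\Delta_-\cdot(\hat F-F(x)).$$
Divide by $\tau$, add $p\cdot(\hat F-F(x))$ to both sides, and use the first display. □

## 3. A GAP-REDUCING ALGORITHM

The parameters are
$$\nu=e^{-\Lambda},\qquad\theta=\nu^2,\qquad\eta=\frac1{800\,d^2\Lambda},\qquad S=\frac\Lambda\eta,\qquad H=12000\,dS .$$
Thus $H=9.6\cdot10^6\,d^3\Lambda^2$. Since $\Lambda\ge56$, we have $9.6\cdot10^6\Lambda^2\le e^{\Lambda/2}$. The definition of $\Lambda$ then gives
$$\nu\le\frac{(\varepsilon/\rho)^4}{2N},\qquad H\nu\le\varepsilon^5 .\tag{3.1}$$

The first algorithm produces the sample $\xi'$ of lemma 2.2. Fix a base flow $z\in\Phi$ and a stepsize $\gamma$. Define
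$$s_k(x)=z_k\cdot F_k(x),\qquad\ell_P(x)=F_P(x)-s_k(x)\quad(P\in R_k).$$
So $s_k$ is the current cost of the base routing of commodity $k$, and $\ell_P$ is the excess cost of route $P$.

A *diversion* is a vector $v\ge0$ with $\|v_k\|\le1$ for all $k$. It determines the flow
$$X(v)_k=(1-\gamma\|v_k\|)\,z_k+\gamma v_k .$$
This flow lies in $(1-\gamma)z+\gamma\Phi$, and $X(u)=(1-\gamma)z+\gamma u$ for $u\in\Phi$. For diversions $v,v'$ we have
$$F(x)\cdot(X(v)-X(v'))=\gamma\,\ell(x)\cdot(v-v').\tag{3.2}$$

Given a positive diversion $w$, scales $\pi_k>0$ and a positive $x$, we define a new positive diversion $U(w,\pi,x)$ by
$$U(w,\pi,x)_P=w_P\,e^{-b_P-\lambda_k},\qquad b_P=\frac{\eta\,\ell_P(x)}{\pi_k},\qquad\lambda_k=\Big(\ln\sum_{Q\in R_k}w_Q\,e^{-b_Q}\Big)_+\tag{3.3}$$
for $P\in R_k$. This is an exponential weights step, except that flow leaving an expensive route may return to the base routing. Other routes are therefore never forced to grow quickly.

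**Algorithm 1** (One descent step). The data are $z\in\Phi$, with all coordinates at least $\nu$, and $0<\gamma\le1/H$.

1. Set $T=\lceil160S/(H\gamma)^2\rceil$, $\zeta=\gamma/T$ and $n=\lceil\log_2((\Lambda+1)/\zeta)\rceil$.

   Set $x^0=z$, $\pi^1_k=8s_k(z)$ and $w^1=\theta\mathbf 1$.

2. For $t=1,\dots,T$:

   a. Starting from $x^{t-1}$, apply the map $x\mapsto X(U(w^t,\pi^t,x))$ $n$ times. Call the result $x^t$, and set $v^t=U(w^t,\pi^t,x^t)$.

   b. For each $k$: if $s_k(x^t)\le\pi^t_k/2$, set $\pi_k^{t+1}=\pi_k^t$ and $w_k^{t+1}=v_k^t$. Otherwise *restart* $k$ by setting $\pi_k^{t+1}=2\pi_k^t$ and $w_k^{t+1}=\theta\mathbf 1$.

3. Return the sample $(x^1,\dots,x^T)$.

Step 2a solves an implicit proximal step by successive approximations. This device comes from Nemirovski [22] and, for exponential weights, from Piliouras, Sim and Skoulakis [24].

**Algorithm 2** (Gap descent).

1. Set $\gamma=\varepsilon/(6H^2)$ and $j=0$. Let $\xi^{(0)}$ be the single point $z^{(0)}$.
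2. Let $z^{(j)}$ be the mean flow of $\xi^{(j)}$. If $G(\xi^{(j)})\le\varepsilon C(z^{(j)})$, go to 4.
3. Let $\xi^{(j+1)}$ be the output of algorithm 1 for $(z^{(j)},\gamma)$. Increase $j$ by one and return to 2.
4. Run algorithm 1 for $(z^{(j)},\gamma\sqrt\varepsilon)$, and apply algorithm 3 to the resulting sample.

The last stage is needed because $G$ is computed from mean costs, while a route with a steep cost may be much cheaper at the mean flow. We load such routes gradually, in the spirit of the increasing processes of [20] and [27].

**Algorithm 3** (From a sample to a flow). The data are the mean flow $z$ and the mean cost $\bar F$ of a sample.

1. Set $\mu_k=\min_{P\in R_k}\bar F_P$, $L=4d\Lambda/\varepsilon$, $I=\lfloor(1-\varepsilon)L\rfloor$ and $f^0=z$. Declare all commodities *open*.

2. For $i=0,\dots,I$:

   a. Set $q^i_k=0$ for closed $k$. For open $k$ and $P\in R_k$, set
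   $$q^i_P=\theta\exp\Big(\frac{2\Lambda}\varepsilon\Big(\frac iL-\frac{F_P(f^i)}{\mu_k}\Big)\Big).$$

   b. If $\|f^i_k\|+\|q^i_k\|\le1+\varepsilon/d$, set $f_k^{i+1}=f_k^i+q_k^i$. Otherwise set $f_k^{i+1}=f_k^i$ and close $k$.

3. Return the flow $x$ with blocks $x_k=f_k^{I+1}/\|f_k^{I+1}\|$.

## 4. CONVERGENCE ANALYSIS

Theorem 1.1 rests on two facts:

i) Algorithm 1 satisfies (2.2) with an error of second order in $\gamma$, relative to the total cost.

ii) Algorithm 3 turns a sample of small gap and very small spread into a flow of small relative gap.

We begin with algorithm 1. Note that $\zeta\le\gamma\le\eta$ and $T\ge160S$. We write $F^t=F(x^t)$, $\ell^t=\ell(x^t)$, and $x^t=(1-\gamma)z+\gamma y^t$ with $y^t\in\Phi$. Commodity $k$ is *fresh* at step $t$ if $t=1$ or if it was restarted at the end of step $t-1$. For positive vectors we put
$$\operatorname{dist}(x,x')=\max_P|\ln x_P-\ln x'_P| .$$

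**Lemma 4.1.** Let $M=4+64d\Lambda$. For $t=1,\dots,T$:

(a) $x^t\le e^{4\eta}x^{t-1}$, $v^t\le e^\eta w^t$, and $s_k(x^t)\le\pi_k^t$ for all $k$.

(b) If $P\in R_k$ and $F^t_P>M\pi_k^t/2$, then $v_P^t\le\theta$.

(c) $\operatorname{dist}(x^t,X(v^t))\le\zeta$.

*Proof.* We argue by induction on $t$. Put
$$\Psi(x)=X(U(w^t,\pi^t,x)),\qquad\Omega=\{x>0:\ x\le e^{4\eta}x^{t-1}\}.$$

(a) We have $s_k(x^{t-1})\le\pi_k^t/2$. This follows from the initialization if $t=1$, and otherwise from step 2b and (a) at step $t-1$. For $x\in\Omega$, (1.3) gives $F(x)\le2F(x^{t-1})$. Hence $s_k(x)\le\pi^t_k$ and $b_P\ge-\eta$, so
$$U(w^t,\pi^t,x)\le e^\eta w^t,\qquad\Psi(x)\le e^\eta(z+\gamma w^t).$$
If $k$ is fresh, then $w^t_k\le z_k$, and
$$z_k+\gamma w^t_k\le\frac{1+\gamma}{1-\gamma}\,x_k^{t-1}\le e^{3\gamma}x_k^{t-1}.$$
Otherwise $w^t_k=v_k^{t-1}$, and (c) at step $t-1$ gives
$$z_k+\gamma w^t_k\le\frac{X(v^{t-1})_k}{1-\gamma}\le e^{3\gamma}x_k^{t-1}.$$
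Thus $\Psi$ maps $\Omega$ into itself. In particular $x^t\in\Omega$, which proves (a).

(b) Consider the steps $r\ge1$ with $t-100d\Lambda<r\le t$. By (a), $x^t\le e^{1/(2d)}x^r$. Since the scales never decrease, $F_P^r\ge F_P^t/2>M\pi_k^r/4$. Therefore $\ell^r_P\ge16d\Lambda\,\pi^r_k$, and
$$v_P^r\le w_P^r\,e^{-16d\Lambda\eta}.$$
If $k$ is fresh at one of these steps, then $v^t_P\le\theta$. Otherwise there are $100d\Lambda$ consecutive such reductions of a number at most one, and $v_P^t\le e^{-2\Lambda}=\theta$.

(c) We show that $\Psi$ halves distances on $\Omega$. This set is convex in logarithmic coordinates. Let $x$ move at unit speed, for dist, along a segment in these coordinates. By (1.3), all the quantities below are Lipschitz along the segment. Almost everywhere, $|\dot F_P|\le dF_P$ and $|\dot s_k|\le ds_k$.

Write $v=U(w^t,\pi^t,x)$ and let $P\in R_k$. There are two cases.

- If $F_P(x)\le M\pi_k^t$, then $|\dot b_P|\le d\eta(M+1)\le1/10$.
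- If $F_P(x)>M\pi^t_k$, then $F_P(x^{t-1})>M\pi_k^t/2$. So $w^t_P\le\theta$, either by freshness or by (b) at step $t-1$. Moreover $b_P\ge2\eta$ and $|\dot b_P|\le d(b_P+2\eta)\le2db_P$. Hence, by (3.1),
$$v_P|\dot b_P|\le2d\theta\,b_Pe^{-b_P}\le d\theta\le z_P/10 .$$

In both cases $v_P|\dot b_P|\le(v_P+z_P)/10$. It follows successively that
$$|\dot\lambda_k|\le\sum_{P\in R_k}v_P|\dot b_P|\le\frac15,\qquad|\dot v_P|\le\frac{3v_P+z_P}{10},\qquad\|\dot v_k\|\le\frac25,$$
$$|\dot\Psi_P|\le\gamma\,\frac{3v_P+5z_P}{10}\le\frac{\Psi_P}2 .$$
This proves the contraction. The coordinates of $x^{t-1}$ and $\Psi(x^{t-1})$ lie in $[\nu/2,1]$. Hence $\operatorname{dist}(x^t,\Psi(x^t))\le2^{-n}(\Lambda+1)\le\zeta$. □

For blocks $u\ge0$ and $w>0$ let
$$D(u,w)=\sum_P\Big(u_P\ln\frac{u_P}{w_P}-u_P+w_P\Big)\ge0 .$$
Put
$$D_k^t=D(v_k^t,w_k^t),\qquad\mathcal D=\sum_{t,k}\pi_k^tD_k^t,\qquad\Pi=\sum_k\pi_k^T .$$
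The next two lemmas are stated in terms of $\Pi$, which we bound afterwards. Deducing a bound on $\mathcal D$ from the nonnegativity of a regret is a known argument; see [1].

**Lemma 4.2.** We have $C(x^t)\le2\Pi$ for $t=1,\dots,T$, and
$$\sum_tF^t\cdot(y^t-u)+\frac{\mathcal D}\eta\le5S\Pi\qquad\text{for all }u\in\Phi .\tag{4.1}$$
Consequently
$$\mathcal D\le5\Lambda\Pi,\qquad\sum_tF^t\cdot y^t\le2T\Pi .\tag{4.2}$$

*Proof.* Lemma 4.1(a), formula (3.3) and the inequality $be^{-b}\le1/e$ give
$$\ell_k^t\ge-\pi_k^t\mathbf 1,\qquad v_k^t\cdot(\ell_k^t)_+\le\frac{\pi_k^t}{e\eta}.\tag{4.3}$$
By lemma 4.1(c),
$$C(x^t)\le e^\zeta F^t\cdot X(v^t)=e^\zeta\sum_k\big(s_k(x^t)+\gamma\,v_k^t\cdot\ell_k^t\big)\le2\Pi .$$
By the same lemma, the residual $r^t=x^t-X(v^t)$ satisfies
$$|r^t_P|\le2\zeta x^t_P\qquad\text{for all }P.\tag{4.4}$$

In (3.3) we have $\lambda_k\ge0$, and $\|v_k^t\|=1$ whenever $\lambda_k>0$. Hence, for every diversion $u$,
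$$\begin{aligned}\frac\eta{\pi_k^t}\,\ell_k^t\cdot(v_k^t-u_k)&\le(\ln w_k^t-\ln v_k^t)\cdot(v_k^t-u_k)\\&=D(u_k,w_k^t)-D(u_k,v_k^t)-D_k^t .\end{aligned}\tag{4.5}$$

Let $u\in\Phi$. Then $D(u_k,\theta\mathbf 1)\le2\Lambda$. Between restarts of $k$ the scale is constant, and (4.5) telescopes. The successive values of the scale add up to at most $2\pi_k^T$. Therefore
$$\sum_t\ell^t\cdot(v^t-u)+\frac{\mathcal D}\eta\le4S\Pi .$$
By (3.2), $F^t\cdot(y^t-u)=\ell^t\cdot(v^t-u)+F^t\cdot r^t/\gamma$. By (4.4), the last terms add up to at most $4T\zeta\Pi/\gamma=4\Pi\le S\Pi$. This proves (4.1).

If $u$ is the mean of the $y^t$, the sum in (4.1) is a positive multiple of the spread of the sample, so it is nonnegative. This gives the bound on $\mathcal D$. For the other bound take $u=z$, and use $F^t\cdot z\le\Pi$ and $5S\le T$. □

**Lemma 4.3.** With $\Delta^t=x^t-x^{t-1}$,
$$\sum_{t=2}^T\Delta^t\cdot(F^t-F^{t-1})\le32\gamma S\Pi,\qquad\sum_{t=2}^T\Delta^t_-\cdot F^{t-1}\le4\gamma\Pi\sqrt{ST}.$$

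*Proof.* For $t\ge2$ let $\delta_k^t=v_k^t-v_k^{t-1}$. Set $B_k^t=4\pi_k^t$ if $k$ is fresh at step $t$, and $B_k^t=3\pi_k^t(D_k^t+D_k^{t-1})$ otherwise. By (4.2),
$$\sum_{t,k}B_k^t\le6\mathcal D+8\Pi\le31\Lambda\Pi .\tag{4.6}$$
We claim that
$$(\ell_k^t-\ell_k^{t-1})\cdot\delta_k^t\le\frac{B_k^t}\eta,\qquad(\ell_k^{t-1})_+\cdot(\delta_k^t)_-\le\frac{B_k^t}\eta,\qquad\pi_k^t\|\delta_k^t\|^2\le B_k^t .\tag{4.7}$$

If $k$ is fresh, this follows from (4.3), from $(\delta_k^t)_-\le v_k^{t-1}$ and from $\|\delta_k^t\|\le2$.

Suppose that $k$ is not fresh, and drop the index $k$. Then $w^t=v^{t-1}$ and $\pi^t=\pi^{t-1}=\pi$. Put $a_P=\ln(v_P^{t-1}/w_P^{t-1})$, so that $a_P\le\eta$. We have $e^{-a}-1+a\ge a^2/3$ for $a\le\eta$, and $r\ln r-r+1\ge(r-1)^2/3$ for $0<r\le e^\eta$. Hence
$$\sum_Pv_P^{t-1}a_P^2\le3D^{t-1},\qquad\sum_P\frac{(\delta^t_P)^2}{v_P^{t-1}}\le3D^t .$$
The Cauchy-Schwarz inequality now gives the third claim, and also
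$$\pi\sum_P|a_P\delta^t_P|\le B^t .$$

By (3.3), $\eta\ell_P^{t-1}/\pi=-a_P-\lambda\le|a_P|$, where $\lambda$ is the multiplier of step $t-1$. This gives the second claim.

If $\lambda>0$ then $\|v^{t-1}\|=1$, so in all cases $\lambda\sum_P\delta^t_P\le0$. Thus
$$-\ell^{t-1}\cdot\delta^t\le(\pi/\eta)\,a\cdot\delta^t\le B^t/\eta .$$
Moreover $\ell^t\cdot\delta^t\le0$, by (4.5) with $u=w^t$. This gives the first claim.

We now restore the index $k$ and write $\Delta^t=X(v^t)-X(v^{t-1})+r^t-r^{t-1}$. By (4.4) and (1.2), the residuals contribute at most
$$2\zeta(x^t+x^{t-1})\cdot(F^t+F^{t-1})\le4\zeta\big(C(x^t)+C(x^{t-1})\big)\le16\zeta\Pi$$
to each term of either sum in the lemma. Their total contribution to each sum is at most $16\gamma\Pi\le\gamma S\Pi$. The first assertion now follows from (3.2), (4.6) and (4.7).

For the second assertion, block $k$ of $(X(v^t)-X(v^{t-1}))_-$ is at most $\gamma\big((\delta_k^t)_-+\|\delta_k^t\|z_k\big)$. Its product with $F_k^{t-1}$ is at most
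$$\gamma\big((\ell_k^{t-1})_+\cdot(\delta_k^t)_-+2\pi_k^t\|\delta_k^t\|\big).$$
By (4.6), (4.7) and the Cauchy-Schwarz inequality, the second sum is at most
$$32\gamma S\Pi+2\gamma\sqrt{T\Pi\cdot31\Lambda\Pi}\le4\gamma\Pi\sqrt{ST}.$$
The last step uses $T\ge160S$ and $124\Lambda\le S$. □

**Proposition 4.1.** In algorithm 1 we have $\Pi\le32\,C(z)$. Its output satisfies (2.2) with
$$R=(H\gamma)^2\,C(z).$$

*Proof.* Define the records
$$m_k^t=\max\{4s_k(z),\,s_k(x^1),\dots,s_k(x^t)\}.$$
Then $\sum_km_k^0=4C(z)$, and step 2b ensures that $\pi_k^T\le4m_k^T$.

Let $p^t$ agree with $z$ on the commodities for which $m_k^t>m_k^{t-1}$, and vanish on the others. Then $p^1=0$, since $F^1\le2F(z)$. By construction,
$$\sum_k(m_k^t-m_k^{t-1})\le p^t\cdot(F^t-F^{t-1}),\qquad4\,p^t\cdot F(z)\le p^t\cdot F^t .\tag{4.8}$$

*1. The commodities that break a record carry little cost.* Apply lemma 2.3 with $x=(1-\gamma)z$, $x'=x^t$, $p=p^t$ and $\tau=1/(4d)$. Here $\Delta=\gamma y^t\ge0$ and $F(x)\le F(z)$. We obtain
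$$p^t\cdot F^t\le2\,p^t\cdot F(z)+4d\gamma\,y^t\cdot F^t .$$
With (4.8), this yields $p^t\cdot F^{t-1}\le p^t\cdot F^t\le8d\gamma\,y^t\cdot F^t$. By (4.2),
$$\sum_{t=2}^Tp^t\cdot F^{t-1}\le16d\gamma T\Pi .\tag{4.9}$$

*2. The records rise slowly.* Apply lemma 2.3 with $x=x^{t-1}$, $x'=x^t$, $p=p^t$ and $\tau=\sqrt{S/T}/d$. Sum over $t\ge2$, and use (4.8), (4.9) and lemma 4.3:
$$\begin{aligned}\sum_km_k^T-4C(z)&\le4d\tau\cdot16d\gamma T\Pi+\frac{32\gamma S\Pi}\tau+16d\gamma\Pi\sqrt{ST}\\&=112\,d\gamma\Pi\sqrt{ST}.\end{aligned}$$
Since $T\le169S/(H\gamma)^2$, we have $d\gamma\sqrt{ST}\le13dS/H=13/12000$. Therefore
$$\Pi\le4\sum_km_k^T\le16\,C(z)+\Pi/2 .$$
So $\Pi\le32C(z)$. By (4.1), the left side of (2.2) is at most $160S\,C(z)/T\le(H\gamma)^2C(z)$. □

This settles point i). We turn to point ii).

**Proposition 4.2.** Let $\xi$ be a sample whose mean flow $z$ has all coordinates at least $\nu/2$. Suppose that
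$$G(\xi)\le4\varepsilon\,C(z),\qquad\sigma(\xi)\le\varepsilon^{9/2}C(z)/H .$$
Then the output $x$ of algorithm 3 satisfies $g(x)\le13\varepsilon\,C(x)$.

*Proof.* Write $\sigma=\sigma(\xi)$ and $\mu=\sum_k\mu_k=\min_{u\in\Phi}\bar F\cdot u$. Lemma 2.1 at the two points $(1\pm\varepsilon/d)z$, together with (1.3), gives
$$(1-\varepsilon)C(z)-d\sigma/\varepsilon\le\bar F\cdot z\le e^\varepsilon C(z)+d\sigma/\varepsilon .$$
Here $d\sigma/\varepsilon\le\varepsilon C(z)$. By (2.1),
$$(1-6\varepsilon)\,C(z)\le\mu\le2C(z).\tag{4.10}$$

*1. The flows grow slowly.* Put $\alpha=e^{1/(2d)}$. The flows $f^i$ are nondecreasing in $i$, hence so are their costs. Therefore $q^{i+1}\le\alpha q^i$. We claim that $q^i\le(\alpha-1)f^i$. For $i=0$ this follows from $q_P^0\le\theta$ and (3.1). If $k$ is still open at the start of step $i+1$, then
$$q_k^{i+1}\le\alpha q_k^i\le(\alpha-1)(f_k^i+q_k^i)=(\alpha-1)f_k^{i+1}.$$
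This proves the claim. Hence $f^{i+1}\le\alpha f^i$ and $F(f^{i+1})\le2F(f^i)$.

*2. Little flow is added.* Put $W_i=\sum_k\mu_k\|q_k^i\|$ and $E=2\sigma+\nu\mu$. By (3.1) and (4.10), $E\le4\varepsilon^{9/2}C(z)/H$.

We have $se^{-2\Lambda s/\varepsilon}\le1$ for all real $s$. The definition of $q^i$ thus gives $q_P^i\,\big(F_P(f^i)-i\mu_k/L\big)\le\theta\mu_k$. Since $N\theta\le\nu$,
$$q^i\cdot F(f^i)\le\frac iL\,W_i+\nu\mu .\tag{4.11}$$
For $i\ge1$ we have $z+q^i/2\le f^i$, because $q^i\le2q^{i-1}$ and $q_k^{i-1}$ was added for every commodity still open. Lemma 2.1 at $z+q^i/2$ therefore gives
$$W_i\le\bar F\cdot q^i\le q^i\cdot F(f^i)+2\sigma .$$
Combining this with (4.11), we find that both $W_i$ and $q^i\cdot F(f^i)$ are at most $E/(1-i/L)$. The same holds for $i=0$, since $W_0\le\nu\mu$. Furthermore
$$\sum_{i=0}^I\frac1{1-i/L}\le\frac1\varepsilon+L\ln\frac1\varepsilon\le\frac{2L}{\sqrt\varepsilon}.$$
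Hence
$$\sum_iW_i\le V,\qquad\sum_iq^i\cdot F(f^i)\le V,\qquad\text{where }V=\frac{8L\varepsilon^4}H\,C(z).\tag{4.12}$$

*3. The total cost hardly increases.* Apply lemma 2.3 with $x=p=f^i$, $x'=f^{i+1}$ and $\tau=\varepsilon/(4dL)$. Here $0\le\Delta\le q^i$. Adding $\Delta\cdot F(f^{i+1})$ to both sides and using part 1, we get
$$C(f^{i+1})\le\Big(1+\frac\varepsilon L\Big)C(f^i)+\frac4\tau\,q^i\cdot F(f^i).$$
We have $I+1\le L$ and $4V/\tau=2048\,d^3\Lambda^2\varepsilon\,C(z)/H\le\varepsilon C(z)$. Since the output satisfies $x\le f^{I+1}$,
$$C(x)\le C(f^{I+1})\le e^{2\varepsilon}C(z).\tag{4.13}$$

*4. The shortest route costs are large enough.* A closed commodity has $\sum_i\|q_k^i\|>\varepsilon/d$. By (4.12), the $\mu_k$ of the closed commodities add up to at most $dV/\varepsilon\le\varepsilon C(z)$.

If $k$ is never closed, then $q_P^I\le1$ for all $P\in R_k$. As $\theta=e^{-2\Lambda}$, this means that
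$$F_P(f^I)\ge(I/L-\varepsilon)\,\mu_k\ge(1-3\varepsilon)\,\mu_k .$$
Also $f^I\le(1+\varepsilon/d)x$, so $F(x)\ge e^{-\varepsilon}F(f^I)$. With (4.10) and (4.13) we conclude that
$$\min_{u\in\Phi}u\cdot F(x)\ge e^{-\varepsilon}(1-3\varepsilon)(1-7\varepsilon)\,C(z)\ge(1-13\varepsilon)\,C(x).\qquad\square$$

**Proof of theorem 1.1.** Write $G_j=G(\xi^{(j)})$, $\sigma_j=\sigma(\xi^{(j)})$ and $C_j=C(z^{(j)})$. Put $\kappa=(H\gamma)^2=\gamma\varepsilon/6$.

Consider the iterations for which the base flow has coordinates at least $\nu$, so that proposition 4.1 applies. Since $z^{(j+1)}\ge(1-\gamma)z^{(j)}$, condition (1.3) gives $C_j\le2C_{j+1}$. By lemma 2.2, $\sigma_{j+1}\le\gamma\kappa C_j\le2\gamma\kappa C_{j+1}$. Also $\sigma_0=0$. The same lemma then gives
$$G_{j+1}\le(1-\gamma)G_j+3\kappa C_j=(1-\gamma)G_j+\tfrac12\gamma\varepsilon C_j .$$
So whenever the test of step 2 fails,
$$G_{j+1}\le(1-\gamma/2)\,G_j .$$

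If the test fails at $0,\dots,j$, then $G_0\le C_0$ and (1.4) give
$$\varepsilon C_j<G_j\le e^{-\gamma j/2}\rho\,C_j .$$
Every index reached thus satisfies $j\le1+(2/\gamma)\ln(\rho/\varepsilon)$. For such $j$, the coordinates of $z^{(j)}$ are at least
$$e^{-2\gamma j}/N\ge(\varepsilon/\rho)^4/(2N)\ge\nu .$$
By induction, the requirement on the base flow is met at every call, including that of step 4.

Let $j$ be the final index. Let $\xi$ be the sample of step 4 and $z$ its mean flow. The coordinates of $z$ are at least $\nu/2$, and $C_j\le2C(z)$. For this last call, proposition 4.1 gives $R=\kappa\varepsilon C_j$. By lemma 2.2,
$$G(\xi)\le\big(\varepsilon+2\kappa/\sqrt\varepsilon+\kappa\varepsilon\big)C_j\le4\varepsilon\,C(z),\qquad\sigma(\xi)\le\gamma\kappa\varepsilon^{3/2}C_j\le\frac{\varepsilon^{9/2}}H\,C(z).$$
Proposition 4.2 now gives $g(x)\le13\varepsilon C(x)$.

It remains to count. Step 3 is executed $O(\Lambda H^2/\varepsilon)$ times, each time with $T=O(SH^2/\varepsilon^2)$. Step 4 has $T=O(SH^2/\varepsilon^3)$. Each value of $t$ costs $n+1=O(\Lambda)$ evaluations, and algorithm 3 costs at most $L$. The total is
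$$O(\Lambda^2SH^4\varepsilon^{-3})=O(d^{14}\Lambda^{12}\varepsilon^{-3}).$$
The work between evaluations consists of a bounded number of coordinatewise operations, sums and minima. □

## 5. IMPLEMENTATION CONSIDERATIONS

The routes need not be listed. Suppose that commodity $k$ has a finite family of nonzero vectors $u^P\in\mathbb R^m_+$, $P\in R_k$, with convex hull $\Phi_k$. A *logit loading* of $\Phi_k$ at $\omega\in\mathbb R^m$ returns the two sums
$$\sum_{P\in R_k}e^{-\omega\cdot u^P}\qquad\text{and}\qquad\sum_{P\in R_k}e^{-\omega\cdot u^P}u^P .$$
Let $A$ be the matrix with columns $u^P$.

**Corollary 5.1.** Let $c:\mathbb R^m_+\to\mathbb R^m$ have positive values and satisfy (1.2) and (1.3) on $\mathbb R^m_+$. Let
$$\rho=\frac{Az^{(0)}\cdot c(Az^{(0)})}{\sum_k\min_{P\in R_k}u^P\cdot c(0)},$$
and let $\varepsilon$ and $\Lambda$ be as in theorem 1.1. The VI defined by $c$ on the polytope $\Phi_1+\dots+\Phi_K$ can be solved to relative gap $13\varepsilon$ with $O(d^{14}\Lambda^{12}\varepsilon^{-3})$ evaluations of $c$. Per evaluation, this takes $O(1)$ logit loadings and linear minimizations on each $\Phi_k$, and $O(Km)$ other operations.

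*Proof.* The mapping $F(x)=A^\top c(Ax)$ is positive and satisfies (1.2) and (1.3). It satisfies (1.4) because $c(Ax)\ge c(0)$. Its gap and total cost at $x$ are those of $c$ at $Ax$.

Every block of $w^t$, of $q^i$ and of a diversion (3.3) has the form $(\beta e^{-\omega\cdot u^P})_{P\in R_k}$. The update (3.3) only changes the pair $(\beta,\omega)$. One loading gives the norm of such a block and its image under $A$. For all the other flows it suffices to store, block by block, the norm and the image under $A$. These data and the values of $c$ determine $s_k$ and $C$. One linear minimization per commodity then gives $G$ and the $\mu_k$. □

In a network with $m$ arcs, take as routes the walks of at most $h$ arcs between an origin and a distinct destination. Then $\ln N\le\ln K+h\ln(m+1)$. A loading costs $O(hm)$ operations per commodity, by a forward and a backward recursion as in Dial [12], and so does a linear minimization. For fixed $d$ and $\varepsilon$, and for $h$ and $\ln\rho$ polylogarithmic in $Km$, the total work is therefore nearly linear in $Km$, apart from the polylogarithmically many evaluations of $c$. For long routes, the bound is polynomial in $h$.

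We close with some comments on the scope of the theorem.

i) A polynomial dependence on $1/\varepsilon$ is unavoidable. For a zero-sum game whose matrix $B$ has entries in $[-1,1]$, take two commodities and
$$F(x_1,x_2)=(Bx_2,\,-B^\top x_1)+2(\|x_1\|+\|x_2\|)\mathbf 1 .$$
Definition 1.2 holds with $d=1$. On $\Phi$ we have $C=8$, and $g$ is the duality gap. By Kornowski and Shamir [19], deterministic methods need $\varepsilon^{-2/3}$ evaluations, up to logarithmic factors, already for $N$ polynomial in $1/\varepsilon$.

ii) Monotonicity cannot be dropped if the work is to remain nearly linear, unless the exponential time hypothesis for PPAD fails. Indeed a bimatrix game with costs in $[1,2]$ satisfies (1.3) and (1.4) with $d=1$ and $\rho=2$, and a flow of relative gap $\varepsilon$ is a $4\varepsilon$-Nash equilibrium. Under that hypothesis, finding one for a small constant $\varepsilon$ takes superpolynomial time (Rubinstein [25]).

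iii) The relative gap is an aggregate over commodities. We do not claim that a commodity with a negligible share of the total cost is itself close to equilibrium.

iv) The exponents and constants are large, and the algorithm is not proposed for practical use as it stands. We do not know the optimal exponents, nor whether $\ln N$ can be replaced by $\ln m$ on networks.
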